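# Short Proofs for Time-Variant Variational Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonaco, Soprani, Roveri and Restelli transfer value functions between reinforcement learning tasks whose distribution drifts over time. Their prior is a space-time kernel density estimator, and their main result is its almost sure uniform convergence rate. In this work, we give a short, self-contained proof of that rate. The key observation is that a Lipschitz error field $Z$ cannot have a high peak unless $\int(\cosh Z-1)$ is large, and the expectation of this integral is controlled by the variance of $Z$. No discretization, entropy bound or separate boundary analysis is needed, and the rate holds on the whole weight space. Finally, we give a direct proof of their finite-sample bound on the mellow Bellman error.

## 1 Introduction

Transfer learning reduces the experience needed by a reinforcement learning (RL) agent by reusing the solutions of earlier tasks. In [1], these solutions define a prior over value functions, which a variational procedure then refines on the target task. In [2], the approach is extended to a task distribution that changes with time, using a kernel estimator adapted from [3] as the prior.

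Two theorems support this extension. The main one, Theorem 3.6 of [2], gives the uniform convergence rate of the estimator. Its proof uses three lemmas on the mean, variance and range of the estimator at the temporal boundary. It then applies Bernstein's inequality on a finite grid and interpolates from the grid to a compact set. The second, Theorem 4.1 of [2], bounds the Bellman error of the posterior. Its proof imports two estimates from [1] and a divergence bound for mixtures from [4].

In this paper, we reprove both theorems, keeping their numbers and using none of those intermediate results. In each case, we bound a supremum by an integral and take the expectation inside, so that only estimates at a single point are needed.

## 2 Preliminaries

This section recalls the setting of [1, 2]. We denote the dimension of the weights by $d$, reserving $p$ for densities.

### 2.1 Reinforcement Learning Background

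A task is a Markov Decision Process with a finite action set $\mathcal A$, rewards bounded by $R_{max}$ and discount factor $\gamma\in[0,1)$. Value functions are linear, $Q_\theta(s,a)=\theta^T\phi(s,a)$, with $\theta\in\mathbb R^d$ and $\|\phi\|\le\phi_{max}$. A transition $(s,a,r,s')$ is generated by drawing $(s,a)$ from a distribution $\nu$ and running the task for one step. Its mellow temporal difference error, with parameter $\kappa>0$, is
$$
\tilde b(\theta)=r+\frac{\gamma}{\kappa}\log\Big(\frac1{|\mathcal A|}\sum_{a'}e^{\kappa Q_\theta(s',a')}\Big)-Q_\theta(s,a).
$$
The mellow Bellman error is $\tilde B_\theta(s,a)=\mathbb E[\tilde b(\theta)\mid s,a]$. Setting $\upsilon(\theta)=\mathbb E_\nu\,\mathrm{Var}[\tilde b(\theta)\mid s,a]$, we have
$$
L(\theta):=\mathbb E\,\tilde b(\theta)^2=\|\tilde B_\theta\|_\nu^2+\upsilon(\theta). \tag{1}
$$

### 2.2 Variational Transfer of Value Functions

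Let $L_D(\theta)$ be the average of $\tilde b(\theta)^2$ over a dataset $D$ of $N$ transitions. Let $\{q_\xi\}_{\xi\in\Xi}$ be the equally weighted Gaussian mixtures with a fixed number of components. Given a prior $\bar p$, variational transfer minimizes
$$
\mathcal L(\xi)=\mathbb E_{q_\xi}[L_D(\theta)]+\frac{\psi}{N}D_{KL}(q_\xi\,\|\,\bar p),\qquad \psi>0. \tag{2}
$$

## 3 Time-Variant Kernel Density Estimation

At each time $t_i=i/n$, $1\le i\le n$, we observe $M_i$ solutions $\theta_{ij}\in\mathbb R^d$, each with density $p(\cdot,t_i)$. With $\bar N=\sum_iM_i$, the estimator of [2] is
$$
\hat p(\theta,t)=\frac{1}{a_0(-\rho)\bar N\lambda|H|^{1/2}}\sum_{i=1}^nK_T\Big(\frac{t-t_i}{\lambda}\Big)\sum_{j=1}^{M_i}K_S\big(H^{-1/2}(\theta-\theta_{ij})\big). \tag{3}
$$
Here $H$ is a positive definite bandwidth matrix and $\lambda>0$ is the temporal bandwidth. The boundary correction is $a_0(-\rho)=\int_{-\rho}^1K_T$, where $\rho=\min\{1,(1-t)/\lambda\}$. It is taken to be nonzero for $\rho\in[0,1]$, so that (3) is defined.

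**Assumption 3.1** (Independence). The families $(\theta_{ij})_{j\ge1}$, $i=1,\dots,n$, are mutually independent.

**Assumption 3.2** (Smooth density). The function $p$ is twice differentiable on $\mathbb R^d\times(0,1]$.

**Assumption 3.3** (Bounded derivatives). The first and second derivatives of $p$ are bounded.

**Assumption 3.4** (Spatial kernel). $K_S$ is a probability density with mean zero and finite second moment.

**Assumption 3.5** (Temporal kernel). $K_T$ is supported in $[-1,1]$, integrates to one, and has finite total variation $\mathrm{TV}(K_T)$.

**Theorem 3.6** (Uniform consistency). *Suppose that Assumptions 3.1–3.5 hold and that $K_S$ is Lipschitz. Let the $M_i$ be i.i.d. and independent of the $\theta_{ij}$, with mean $m>0$ and all moments finite. Let $|H|^{1/2}\to0$, $\lambda\to0$ and $n^{1-\epsilon}|H|^{1/2}\lambda\to\infty$ for some $\epsilon>0$. Then, with probability 1,*
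$$
\sup_{\theta\in\mathbb R^d,\ t\in[\lambda,1]}|\hat p(\theta,t)-p(\theta,t)|
=O\bigg[\Big(\frac{\log n}{\bar N|H|^{1/2}\lambda}\Big)^{1/2}+\operatorname{tr}(H)+\lambda\bigg].
$$

The proof is in Appendix A. Every compact $\mathcal I\subset(0,1]$ is eventually contained in $[\lambda,1]$. Hence the conclusion includes that of [2], which is uniform on compact sets $\mathcal K\times\mathcal I$. We do not need $K_S$ to be spherically symmetric or to have a Hölder derivative.

We have made explicit three conventions used in the proof in [2]: independence is mutual, the second moment of $K_S$ is finite, and $K_T$ is regular. That proof takes $K_T$ to have a bounded derivative. Bounded variation is weaker, and also admits the box kernel. Some such regularity is necessary: if an admissible $K_T$ is redefined to be zero on the rationals, its integrals do not change, but $\hat p(\cdot,1)\equiv0$ for every rational $\lambda$.

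## 4 Finite Sample Analysis

Take $M_i=1$, $K_T\ge0$, a standard Gaussian $K_S$ and $H=\sigma^2I$. Fix the target time $t$ and the source solutions $\Theta_s=\{\theta_j\}$. The prior $\hat p(\cdot,t)$ is then a constant multiple of the mixture
$$
\bar p=\sum_j\alpha_j\,\mathcal N(\theta_j,\sigma^2I),\qquad \alpha_j\propto K_T\Big(\frac{t-t_j}{\lambda}\Big),\qquad\sum_j\alpha_j=1,
$$
from which we omit components of weight zero. The multiple only shifts (2) by a constant, so we work with $\bar p$.

In [2], the weights satisfy $\|\theta\|\le\theta_{max}$ although the posteriors are Gaussian. Our proof covers both natural readings of this hypothesis:

* **(P)** A sampled weight is projected onto the ball $\|\theta\|\le\theta_{max}$ before $Q_\theta$ is evaluated.
* **(R)** There is no projection, but $\Xi$ is restricted to means in that ball and covariances at most $\bar\sigma^2I$, for some fixed $\bar\sigma\ge1$.

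**Theorem 4.1** (Expected mellow Bellman error). *Let $\hat\xi$ minimize (2) on $N$ i.i.d. transitions from the target task. Let $\theta^*$ minimize $\|\tilde B_\theta\|_\nu^2$ over the ball, and put $v(\theta^*)=\mathbb E_{\mathcal N(\theta^*,I/N)}[\upsilon(\theta)]$. There are constants $c_1,c_2,c_3$, independent of $N$ and $\delta\in(0,1)$, such that with probability at least $1-\delta$,*
$$
\mathbb E_{q_{\hat\xi}}\|\tilde B_\theta\|_\nu^2\le2\|\tilde B_{\theta^*}\|_\nu^2+v(\theta^*)+c_1\sqrt{\frac{\log(2/\delta)}{N}}+\frac{c_2+\psi d\log N+\psi\varphi(\Theta_s)}{N}+\frac{c_3}{N^2},
$$
*where, with $\ell_j=\|\theta^*-\theta_j\|$ and $\beta=1/(2\sigma^2)$,*
$$
\varphi(\Theta_s)=\frac1{\sigma^2}\sum_j\chi_j\ell_j,\qquad \chi_j=\frac{\alpha_je^{-\beta\ell_j}}{\sum_k\alpha_ke^{-\beta\ell_k}}.
$$

The proof is in Appendices B and C. We have kept $\varphi$ as printed in [2], although the Gaussian divergence involves $\ell_j^2$. The proof also gives the version with squared distances. As in [2], $c_2$ depends on the prior, while $c_1$ does not. Our $c_1$ depends on $d$. The appendix of [2] quotes a dimension-free value from [1], which is not part of the theorem's statement and which we do not claim.

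## 5 Related Works

The closest proof of Theorem 3.6 is the one in [2], which follows the approach of [3]. Uniform rates for dependent data are obtained by truncation and exponential inequalities in [5] and, for a fixed time grid and expanding parameter sets, in [6]. For i.i.d. data, rates on all of $\mathbb R^d$ are proved in [7, 8], with a sharper logarithm and a wider range of bandwidths. Those results rest on entropy conditions and Talagrand's inequality.

The devices we use are classical. Salem and Zygmund [9] bounded a random trigonometric polynomial by observing that it stays near its maximum on a small interval, and then integrating its exponential moment; see also [10]. Lemma A.1 adapts their idea. Using $\cosh-1$ lets the integrated variance replace the volume of the domain, which is infinite here. Summation by parts against a kernel of bounded variation is the discrete form of an argument in [11]. The Riemann sum estimate in Appendix A and the mixed derivative in Appendix C come from the theory of Koksma–Hlawka inequalities [12]. Normalizing a loss by the size of its parameter appears, for instance, in [13]. Finally, bounding a mixture from below by one component is standard in information theory.

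## 6 Discussion and Conclusions

We have derived the uniform consistency of the time-variant prior from one elementary lemma. Because the lemma works on all of $\mathbb R^d$, the bandwidth matrix can be scaled away, and there is no compact set to cover. A one-line second moment bound replaces the variance expansion of [2], and one Riemann sum treats the interior and the boundary together. The argument also accounts for the discreteness of time and the fluctuations of the $M_i$, which [2] passes over by writing the sum over time as an integral. The finite-sample bound follows by comparing the posterior with a single Gaussian.

## Appendix A. Proof of Theorem 3.6

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

**Lemma A.1** (No high peaks). *Let $A\ge1$ and $n\ge2$. Let $Z$ be a sum of at most $n$ independent, centered, $A$-Lipschitz random functions $\mathbb R^d\to[-A,A]$. Suppose that $V(x)=\mathrm{Var}\,Z(x)$ satisfies*
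$$
\sup_xV(x)\le A\log n,\qquad\int V(x)\,dx\le An.
$$
*Then $\mathbb P(\|Z\|_\infty>A'\log n)\le A'n^{-4}$, where $A'$ depends only on $A$ and $d$.*

*Proof.* Put $c=e^A$. Since $e^z\le1+z+cz^2$ for $|z|\le A$, independence gives
$$
\mathbb E\,e^{\pm Z(x)}\le e^{cV(x)}. \tag{4}
$$
Using $e^z-1\le ze^z$ for $z\ge0$, we obtain
$$
\mathbb E\int(\cosh Z-1)\,dx\le\int cVe^{cV}dx\le cA\,n^{cA+1}.
$$
The function $Z$ is $An$-Lipschitz. So if $|Z|>u+A$ at some point, where $u>0$, then $|Z|>u$ on a ball of radius $1/n$. In that case $\int(\cosh Z-1)\ge\omega_dn^{-d}(\cosh u-1)$. By Markov's inequality,
$$
\mathbb P(\|Z\|_\infty>u+A)\le\frac{cA\,n^{cA+d+1}}{\omega_d(\cosh u-1)}.
$$
Take $u=(cA+d+5)\log n$, for which $\cosh u-1\ge e^u/4$. ∎

*Proof of Theorem 3.6.* All constants below are independent of $n,i,\theta$ and $t$. Set
$$
h=|H|^{1/2},\qquad\eta=\Big(\frac{\log n}{nh\lambda}\Big)^{1/2}.
$$
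For large $n$, the bandwidth conditions give $1/(n\lambda)\le\eta^2\le\eta\le n^{-\epsilon/3}$ and $n\eta^2\ge\log n$. Integrating over a unit ball shows that a $\Lambda$-Lipschitz probability density is at most $\Lambda+1/\omega_d$. Hence $p$ and $K_S$ are bounded.

**The counts.** Let $M_i'=M_i\mathbf 1\{M_i\le1/\eta\}$ and $m'=\mathbb EM_i'$. Then $0\le m-m'\le\eta\,\mathbb EM_1^2$. For a fixed $k\ge9/\epsilon$,
$$
\mathbb P(M_i'\ne M_i\text{ for some }i\le n)\le n\eta^k\,\mathbb EM_1^k=O(n^{-2}).
$$
The sum $S=\sum_i\eta(M_i'-m')$ has terms in $[-1,1]$, so $\mathbb Ee^{\pm S}\le e^{Cn\eta^2}$ as in (4). Thus $\mathbb P(|S|>(C+2)n\eta^2)\le2n^{-2}$. By Borel–Cantelli, almost surely for all large $n$,
$$
M_i'=M_i\ \text{ for all }i\le n,\qquad\bar N=nm\,(1+O(\eta)). \tag{5}
$$

**The fluctuations.** For $x\in\mathbb R^d$, define
$$
Y_i(x)=\sum_{j\le M_i'}K_S(x-H^{-1/2}\theta_{ij}),
$$
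$$
g_i(x)=\mathbb EK_S(x-H^{-1/2}\theta_{i1})=h\int K_S(y)\,p\big(H^{1/2}(x-y),t_i\big)\,dy.
$$
Then $\int g_i=1$ and $g_i\le Ch$. Conditioning on $M_i$ and using $Y_i^2\le\|K_S\|_\infty M_iY_i$, we get
$$
\mathbb EY_i=m'g_i,\qquad\mathbb EY_i^2\le\|K_S\|_\infty\,\mathbb E[M_1^2]\,g_i.
$$
The functions $\eta(Y_i-\mathbb EY_i)$ are independent and centered. Since $\eta M_i'\le1$, they are uniformly bounded and uniformly Lipschitz. Their sum over a set $J$ of at most $3n\lambda$ consecutive indices has
$$
V\le C\eta^2n\lambda h=C\log n,\qquad\int V\le Cn.
$$
There are at most $n^2$ such sets. By Lemma A.1 and Borel–Cantelli, almost surely for all large $n$ and all such $J$,
$$
\Big\|\sum_{i\in J}(Y_i-\mathbb EY_i)\Big\|_\infty\le\frac{A'\log n}{\eta}=A'\,nh\lambda\,\eta.
$$
For any $t\in[\lambda,1]$, the weights $w_i=K_T((t-t_i)/\lambda)$ vanish outside $J_t=\{i:|t-t_i|\le\lambda\}$. This set consists of at most $2n\lambda+1\le3n\lambda$ consecutive indices. Summation by parts over $J_t$ therefore gives
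$$
\Big\|\sum_iw_i(Y_i-\mathbb EY_i)\Big\|_\infty\le\big(\|K_T\|_\infty+\mathrm{TV}(K_T)\big)A'\,nh\lambda\,\eta. \tag{6}
$$

**The mean.** Put $x=H^{-1/2}\theta$ and apply Taylor's formula to $p(\theta-H^{1/2}y,t_i)$ in the integral for $g_i$. The linear term integrates to zero, and the remainder is at most $C\|H^{1/2}y\|^2\le C\operatorname{tr}(H)\|y\|^2$. Since $p$ is Lipschitz in time,
$$
g_i(x)=h\big[p(\theta,t)+O(\operatorname{tr}(H)+\lambda)\big]\qquad\text{for }i\in J_t. \tag{7}
$$
Each $w_i$ differs from the average of $\tau\mapsto K_T((t-\tau)/\lambda)$ on $[\frac{i-1}{n},\frac in]$ by at most the variation of this function there. Since $t\ge\lambda$ and $1/(n\lambda)\le\eta$,
$$
\sum_iw_i=n\int_0^1K_T\Big(\frac{t-\tau}{\lambda}\Big)d\tau+O(1)=n\lambda\,[a_0(-\rho)+O(\eta)]. \tag{8}
$$

Combining (6)–(8) with $m'=m+O(\eta)$ and $\sum_i|w_i|=O(n\lambda)$ yields
$$
\sum_iw_iY_i(x)=nmh\lambda\,\big[a_0(-\rho)\,p(\theta,t)+O(\eta+\operatorname{tr}(H)+\lambda)\big].
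$$
By (3) and (5), the left side equals $a_0(-\rho)\bar Nh\lambda\,\hat p(\theta,t)$. The factor $a_0(-\rho)$ is continuous and nonzero for $\rho\in[0,1]$, hence bounded away from zero. Dividing and using (5), we conclude that
$$
\hat p(\theta,t)=p(\theta,t)+O(\eta+\operatorname{tr}(H)+\lambda)
$$
uniformly on $\mathbb R^d\times[\lambda,1]$. Since $\bar N/n\to m$, this is the stated rate. ∎

## Appendix B. Upper Bound on the KL-Divergence

Let $q^*=\mathcal N(\theta^*,I/N)$. For every $j$, we have $\bar p\ge\alpha_j\mathcal N(\theta_j,\sigma^2I)$ pointwise. The formula for the divergence between two Gaussians then gives
$$
D_{KL}(q^*\|\bar p)\le\log\frac1{\alpha_j}+\beta\ell_j^2+\frac d2\log(N\sigma^2)+\frac{d}{2N\sigma^2}.
$$
Average over $j$ with weights $\chi_j$, and write $\beta\ell_j^2=\ell_j/\sigma^2+\beta\ell_j(\ell_j-2)$. We obtain
$$
D_{KL}(q^*\|\bar p)\le\varphi(\Theta_s)+\frac d2\log N+\Gamma+\frac{d}{2N\sigma^2}, \tag{9}
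$$
where
$$
\Gamma=\frac d2\log\sigma^2+\sum_j\chi_j\Big[\log\frac1{\alpha_j}+\beta\ell_j(\ell_j-2)\Big].
$$
If $\varphi$ and $\chi$ are defined with $\ell_j^2$ in place of $\ell_j$, the same averaging gives (9) without the term $\beta\ell_j(\ell_j-2)$.

## Appendix C. Proof of Theorem 4.1

For the unprojected error, write $\pi_{a'}\propto e^{\kappa Q_\theta(s',a')}$ for the softmax probabilities and $\bar\phi=\sum_{a'}\pi_{a'}\phi(s',a')$. Then
$$
\nabla\tilde b=\gamma\bar\phi-\phi(s,a),\qquad\nabla\pi_{a'}=\kappa\pi_{a'}\big(\phi(s',a')-\bar\phi\big).
$$
Thus $\tilde b$ is $G$-Lipschitz with $G=2\phi_{max}$, and $|\tilde b(\theta)|\le R_{max}+G\|\theta\|$. Each derivative of $\tilde b$ of positive order is a polynomial in the $\pi_{a'}$ and the features. It is therefore bounded uniformly in $\theta$ and in the transition.

**Lemma C.1** (Uniform deviation). *Let $W(\theta)=(1+\|\theta\|^2)^{d+1}$. There is a constant $C$, independent of $N$ and $\delta$, such that with probability at least $1-\delta$ the unprojected losses satisfy*
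$$
|L_D(\theta)-L(\theta)|\le C\,W(\theta)\sqrt{\frac{2\log(2/\delta)}{N}}\qquad\text{for all }\theta\in\mathbb R^d.
$$

*Proof.* The derivatives of $\tilde b^2$ of orders $0,\dots,d$ are $O(1+\|\theta\|^2)$. The same holds for $L$, by differentiation under the expectation. The derivatives of $1/W$ are $O(1/W)$. Hence $(\tilde b^2-L)/W$ and its derivatives up to order $d$ are bounded in absolute value by $C\mu$, where $\mu$ is the probability density proportional to $(1+\|\theta\|^2)^{-d}$.

Let $f=(L_D-L)/W$ and $U=\partial_1\cdots\partial_df/(C\mu)$. Integrating from $-\infty$ once in each coordinate gives
$$
\|f\|_\infty\le\int|\partial_1\cdots\partial_df|=C\int|U(y)|\,\mu(y)\,dy.
$$
For each $y$, $U(y)$ is an average of $N$ independent centered variables in $[-1,1]$. By convexity, any such variable $X$ satisfies Hoeffding's bound $\mathbb Ee^{zX}\le\cosh z\le e^{z^2/2}$. So, for $z>0$, Jensen's inequality gives
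$$
\mathbb E\,e^{z\|f\|_\infty/C}\le\int\mathbb E\,e^{z|U(y)|}\mu(y)\,dy\le2e^{z^2/(2N)}.
$$
Markov's inequality with $z=Nu$ yields $\mathbb P(\|f\|_\infty>Cu)\le2e^{-Nu^2/2}$, which is the claim. ∎

*Proof of Theorem 4.1.* Under (P), we apply the lemma only at points of the ball, where $W$ is bounded. Under (R), $\mathbb E_{q_\xi}W$ is bounded over $\Xi$. In both cases there is a constant $c_1$ such that, with probability at least $1-\delta$,
$$
\Delta:=\sup_{\xi\in\Xi}\mathbb E_{q_\xi}|L_D-L|\le\frac{c_1}{2}\sqrt{\frac{\log(2/\delta)}{N}}.
$$
Taking all components equal shows that $q^*=q_{\xi^*}$ for some $\xi^*\in\Xi$. By (1), the nonnegativity of the divergence and the minimality of $\hat\xi$,
$$
\mathbb E_{q_{\hat\xi}}\|\tilde B_\theta\|_\nu^2\le\mathcal L(\hat\xi)+\Delta\le\mathcal L(\xi^*)+\Delta\le\mathbb E_{q^*}L+\frac\psi ND_{KL}(q^*\|\bar p)+2\Delta. \tag{10}
$$
Since $\tilde b$ is $G$-Lipschitz, with or without projection, $\|\tilde B_\theta\|_\nu\le\|\tilde B_{\theta^*}\|_\nu+G\|\theta-\theta^*\|$. Together with (1), this gives
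$$
\mathbb E_{q^*}L\le2\|\tilde B_{\theta^*}\|_\nu^2+\frac{2G^2d}{N}+v(\theta^*).
$$
Substituting this bound and (9) into (10) proves the theorem, with $c_2=2G^2d+\psi\Gamma$ and $c_3=\psi d/(2\sigma^2)$. ∎
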